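# Fully-Dynamic Decision Trees With Multiplicative Guarantees in Worst-Case Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maintaining a greedy decision tree while an adversary inserts and deletes labeled examples. Bressan and Sozio (2024) keep every split within an *additive* $\beta$ of the optimal Gini gain in worst-case update time $O(d\,\beta^{-3}\log^4 n)$, where $d$ is the number of features and $n$ bounds the size of the dataset. We improve both the guarantee and the time. Our deterministic algorithm keeps the Gini loss of every split within a *factor* $1+\beta$ of the optimum, however small that optimum is, in worst-case update time $O(d\,\beta^{-2}\log^3 n)$. More generally, each node takes the exact greedy decision for a dataset whose distance from the true one is at most an $\epsilon$ fraction of the number of mistakes of the best split, rather than of the number of examples. Under the Orthogonal Vectors Hypothesis, the exponent of $\beta$ is optimal for the multiplicative guarantee, and the same guarantee for the information gain or the variance gain requires time polynomial in $n$.

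## 1. Introduction

Greedy algorithms such as CART (Breiman et al., 1984) build a decision tree by finding the best split of the training set and recursing on its two sides. When the training set changes, one would like to repair the tree instead of training it again. Incremental algorithms such as Hoeffding trees (Domingos & Hulten, 2000) do so for insertions of i.i.d. examples. In the *fully dynamic* model the updates are arbitrary insertions and deletions. An algorithm is then measured by its worst-case *update time* $t_u$ and by the *query time* $t_q$ needed to predict a label.

Let us fix some notation. A dataset $S$ is a multiset of examples $(x,y)$, with $x\in\mathbb R^d$ and $y$ from an arbitrary set of classes. A split $\sigma(x)=\mathbb 1_{x_j<t}$ partitions $S$ into $(S_0,S_1)$. The Gini impurity is $g(S)=1-\sum_y p_y^2$, where $p_y$ is the frequency of $y$ in $S$. Define
$$V(S)=|S|\,g(S),\qquad L(S,\sigma)=V(S_0)+V(S_1),\qquad L^*(S)=\min_\sigma L(S,\sigma),$$
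with $V(\emptyset)=0$. We call $L(S,\sigma)$ the *loss* of $\sigma$. The Gini gain of $\sigma$ is $(V(S)-L(S,\sigma))/|S|$, so maximizing the gain means minimizing the loss.

For a node $v$ of a tree $T$, let $S(T,v)$ be the examples of $S$ that reach $v$, and let $\sigma_v$ be the split of $v$ if $v$ is internal. A *construction rule* $\rho$ maps each dataset to a split or a label. Applying it recursively gives the tree $\mathrm{GREEDY}_\rho(S)$.

Bressan, Damay and Sozio (2023) gave the first fully dynamic algorithm, with amortized bounds. Bressan and Sozio (2024) obtained worst-case bounds for the following two notions.

- $T$ is *$\epsilon$-approximate* w.r.t. $(S,\rho)$ if the decision at each node $v$ is $\rho(S_v)$ for some $S_v$ with $\triangle(S(T,v),S_v)\le\epsilon\max(|S(T,v)|,|S_v|)$. Here $\triangle$ is the size of the symmetric difference.
- $T$ is *$(\alpha,\beta)$-feasible* if every node whose best gain is at least $\alpha$ is split with gain within $\beta$ of the best, and every node whose best gain is $0$ is a leaf.

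Their main result (Theorem 4.1 there) maintains an $\epsilon$-approximate Gini tree with $t_u=O(\epsilon^{-3}d\log^4n)$ and $t_q=O(\epsilon^{-1}\log n)$, for max-gain rules whose gain threshold is $\Omega(\epsilon)$.

Both notions tolerate an error proportional to the *size* of a node, so they say little when the optimal loss is small. Suppose that $k\le\epsilon n$ of $n$ examples have label $1$, and that one split separates them perfectly from the rest. A single leaf predicting $0$ is $\epsilon$-approximate, and it is feasible for $\alpha>2k/n$. Yet it misses the entire rare class. Excluding this tree requires $\epsilon<k/n$, which can make the update bound polynomial in $n$.

We therefore ask for a multiplicative guarantee. Let $k(S)$ be the number of examples of $S$ outside its largest class.

**Definition 1.1.** Let $0<\beta\le\alpha<1$. A tree $T$ is *multiplicatively $(\alpha,\beta)$-feasible* w.r.t. $S$ if every node $v$ satisfies the following, where $Z=S(T,v)$.

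1. If $v$ is internal, then $L(Z,\sigma_v)\le(1+\beta)L^*(Z)$ and $L(Z,\sigma_v)<V(Z)$.
2. If $v$ is a leaf, then $L^*(Z)\ge(1-\alpha)V(Z)$, and the label of $v$ is wrong on at most $(1+\beta)k(Z)$ examples of $Z$.

Since $L^*(Z)\le V(Z)<|Z|$ for nonempty $Z$, such a tree is also $(\alpha,\beta)$-feasible.

Multiplicative approximation of the loss has been studied for a *single* split. Pham, Ta and Vu (2024) obtain it for the squared error and the misclassification rate with several passes over a stream; see also Ta and Vu (2026) for one-pass additive bounds. Tatti (2026) obtains it for the Gini and entropy losses under insertions, with binary features and labels. We know of no previous result that maintains it at all nodes of a tree, where changing one split changes the data of all its descendants.

### 1.1. Contributions

**A stronger notion of approximation (Section 3).** Let $\mathrm{err}(S)=\min_\sigma\,(k(S_0)+k(S_1))$ be the number of mistakes of the best decision stump on $S$.

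**Definition 1.2.** A tree $T$ is *strongly $\epsilon$-approximate* w.r.t. $(S,\rho)$ if the decision at each node $v$ is $\rho(S_v)$ for some dataset $S_v$ with
$$\triangle(S(T,v),S_v)\le\epsilon\cdot\mathrm{err}(S(T,v)).$$

As $\mathrm{err}(Z)\le|Z|$, this implies $\epsilon$-approximation. It also forces the exact greedy decision at every node where some stump makes fewer than $1/\epsilon$ mistakes, whatever the size of the node. We show that it yields multiplicative feasibility.

**A faster algorithm for the stronger notion (Section 4).** Consider any max-gain rule that splits only when the gain is at least $\alpha$ *times the impurity*. This includes the rule with absolute gain threshold $\alpha$. We maintain a strongly $\epsilon$-approximate tree with
$$t_u=O\Big(\frac{d\log^3n}{\alpha\epsilon}\Big),\qquad t_q=O\Big(\frac{\log n}{\alpha}\Big).$$
For $\alpha=\Omega(\epsilon)$ this implies the main theorem of Bressan and Sozio (2024), with an update time smaller by a factor $\epsilon^{-1}\log n$.

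The obstacle is that a huge node may now have to be rebuilt after a single update, so there is no time to read its data. We show that, given a suitable index of $S$, the *entire exact greedy tree* can be built in time nearly linear in $\mathrm{err}(S)$ rather than in $|S|$.

**Multiplicatively feasible trees (Section 5).** As a consequence we obtain the last row of Table 1.

| | error at a node | update time | type of bound |
|---|---|---|---|
| Bressan et al. (2023) | additive $\beta$ | $O(d\beta^{-2}\log^3n)$ | amortized |
| Bressan & Sozio (2024) | additive $\beta$ | $O(d\beta^{-3}\log^4n)$ | worst case |
| Theorem 5.1 | factor $1+\beta$ | $O(d\beta^{-2}\log^3n)$ | worst case |

*Table 1.* Dynamic Gini trees over real-valued features, for $\alpha=\Theta(\beta)$.

**Conditional lower bounds (Section 6).** Under the Orthogonal Vectors Hypothesis, the dependence $(\alpha\beta)^{-1}$ of Theorem 5.1 cannot be improved by a polynomial factor. The restriction to the Gini gain is also needed. For the information gain and the variance gain, multiplicative feasibility requires time polynomial in $n$.

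## 2. Preliminaries

We work on a word RAM where feature values and labels are compared in time $O(1)$. The dataset starts empty, $S^i$ is the dataset after $i$ updates, and $n\ge2$ bounds all $|S^i|$. We assume $n$ is known, and remove this assumption in Section 7. Trees are explicit and pointer-based, and $T_v$ is the subtree rooted at $v$. An update *reaches* $v$ if its example does. A dataset is *pure* if $k(S)=0$.

**Gains.** Let $\Gamma(S,\sigma)=V(S)-L(S,\sigma)$ and $\Gamma^*(S)=V(S)-L^*(S)$ be the unnormalized gains.

**Lemma 2.1.**

(a) $k(S)\le V(S)\le2k(S)$ and $\mathrm{err}(S)\le L^*(S)\le2\,\mathrm{err}(S)$. In particular, each of $V(S)$ and $L^*(S)$ is either $0$ or at least $1$.

(b) One update changes each of $V$, $L(\cdot,\sigma)$, $L^*$, $\Gamma(\cdot,\sigma)$, $\Gamma^*$ by at most $2$, and changes $\mathrm{err}$ by at most $1$.

(c) Let $S\neq\emptyset$ have class sizes $n_y$. Fix a label $e$, and let $\kappa=\sum_{y\ne e}n_y$ and $Q=\sum_{y\ne e}n_y^2\le\kappa^2$. Then
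$$V(S)=2\kappa-\frac{Q+\kappa^2}{|S|}.$$

*Proof.* (a) If $p$ is the largest class frequency, then $1-p\le g(S)\le1-p^2\le2(1-p)$. For the second claim, apply this to both sides of each split.

(b) Represent the labels by standard basis vectors, with mean $\mu$. Then $V(S)$ is the sum of their squared distances from $\mu$. Inserting a vector $z$ increases this sum by $\frac{|S|}{|S|+1}\|z-\mu\|^2\in[0,2]$. So an insertion increases each of $V$, $L(\cdot,\sigma)$ and $L^*$ by an amount in $[0,2]$, and it changes their differences by at most $2$. It changes the number of mistakes of any stump by at most $1$. Deletions are symmetric.

(c) Expand $V(S)=|S|-(Q+(|S|-\kappa)^2)/|S|$. □

**Construction rules.** A rule $\rho$ is *$\alpha$-admissible* if:

- it decides whether to split in time $O(1)$ from $|S|$, $V(S)$ and $L^*(S)$;
- it splits only if $\Gamma^*(S)\ge\alpha V(S)>0$;
- it returns a split of minimum loss when it splits, and a most frequent label otherwise.

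Thresholds are feature values that occur in $S$, ties are broken lexicographically, and $\rho(\emptyset)$ is a default label. Since $V(S)\le|S|$, the max-gain rule with absolute threshold $\alpha$ is $\alpha$-admissible. Admissible rules need not produce balanced splits.

**Indexes.** Each inserted example receives a unique identifier. A global search tree finds an identifier for each deleted example in time $O(d\log n)$. An *index* of $S$ consists of $d$ AVL trees with subtree sizes, where the $j$-th tree stores pointers to the examples ordered by $(y,x_j,\text{identifier})$. Each class is thus a contiguous range in each tree.

AVL trees support search, rank, selection, insertion, deletion and splitting at a key in time $O(\log n)$. The set difference of two trees of sizes $m\ge a$ takes time $O(a\log(m/a+1))$ (Blelloch et al., 2016, Theorems 2 and 4 of the arXiv version). These procedures use no parent pointers. We run them with path copying (Driscoll et al., 1989), so they leave their inputs intact and an index can be copied in time $O(d)$.

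## 3. Strongly Approximate and Feasible Decision Trees

We first reduce Definition 1.1 to Definition 1.2.

**Theorem 3.1.** *Let $0<\beta\le\alpha<1$ and $\epsilon=\beta/8$. Let $\rho$ be the $\frac\alpha2$-admissible rule that splits if and only if $\Gamma^*(S)\ge\frac\alpha2V(S)>0$. Every tree that is strongly $\epsilon$-approximate w.r.t. $(S,\rho)$ is multiplicatively $(\alpha,\beta)$-feasible w.r.t. $S$.*

*Proof.* Fix $v$, and let $Z=S(T,v)$ and $\Delta=\triangle(Z,S_v)$. By Lemma 2.1(a), $\Delta\le\epsilon L^*(Z)\le\epsilon V(Z)$. We use Lemma 2.1(b) throughout.

Suppose $v$ is internal. Since $\sigma_v$ is optimal for $S_v$,
$$L(Z,\sigma_v)\le L^*(S_v)+2\Delta\le L^*(Z)+4\Delta\le(1+\beta)L^*(Z).$$
Moreover,
$$\Gamma(Z,\sigma_v)\ge\tfrac\alpha2V(S_v)-2\Delta\ge\tfrac\alpha2V(Z)-3\Delta\ge\tfrac\alpha8V(Z).\tag{1}$$
The right-hand side is positive. Otherwise $\Delta=0$ and $S_v$ would be pure, so $v$ would be a leaf.

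Suppose $v$ is a leaf. Then
$$\Gamma^*(Z)\le\tfrac\alpha2V(S_v)+2\Delta\le\tfrac\alpha2V(Z)+3\Delta\le\alpha V(Z).$$
The label of $v$ is most frequent in $S_v$, so its count in $Z$ is within $\Delta$ of the largest count. It therefore makes at most $k(Z)+\Delta\le(1+\epsilon)k(Z)$ mistakes. □

Our algorithms choose each $S_v$ to be a past version of the data at $v$. Call $T$ *dated* if every node $v$ has a birth time $b(v)$ such that:

- birth times are nondecreasing along every root-to-leaf path;
- the decision at $v$ is $\rho(S_v)$, where $S_v=S^{b(v)}(T,v)$.

Let $\mathrm{age}(v)$ be the number of updates after time $b(v)$ that reach $v$. The *weight* $w(v)$ is the largest power of two not exceeding $\max(1,L^*(S_v))$.

A node is a *head* if its weight is smaller than that of all its proper ancestors. In particular, the root is a head. We use two immediate facts:

- a root-to-leaf path contains at most $\Lambda=\lfloor\log_2n\rfloor+1$ heads;
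- if $u$ is the last head on the path from the root to $v$, then $w(u)\le w(v)$.

The next lemma bounds the height without any assumption on the balance of the splits.

**Lemma 3.2.** *If $\rho$ is $\alpha$-admissible, $T$ is dated, and $\mathrm{age}(v)\le w(v)$ for all $v$, then $T$ has height $O(\alpha^{-1}\log n)$.*

*Proof.* Let $\Phi(v)=L^*(S_v)+2\,\mathrm{age}(v)$, and let $c$ be an internal child of $v$. The side of $S_v$ sent to $c$ has $V$-value at most $L^*(S_v)$. The set $S_c$ arises from that side through the updates in $(b(v),b(c)]$ that reach $c$, and there are at most $\mathrm{age}(v)-\mathrm{age}(c)$ of them. Hence
$$V(S_c)+2\,\mathrm{age}(c)\le\Phi(v).$$
As $c$ is internal, $L^*(S_c)\le V(S_c)-\alpha V(S_c)$ and $V(S_c)\ge\max(1,L^*(S_c))\ge w(c)$. It follows that $\Phi(c)\le\Phi(v)-\alpha w(c)$.

Now cut a root-to-leaf path just above each head. In the piece that starts at head $u$, all weights are at least $w(u)$, while $\Phi(u)\le4w(u)$. Since $\Phi\ge0$, the piece has at most $1+4/\alpha$ internal nodes. There are at most $\Lambda$ pieces. □

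## 4. Dynamic Strongly Approximate Decision Trees

This section proves our main result.

**Theorem 4.1.** *Let $\alpha,\epsilon\in(0,1]$ and let $\rho$ be $\alpha$-admissible. A deterministic algorithm maintains a tree that is strongly $\epsilon$-approximate w.r.t. $(S^i,\rho)$ for all $i$, with worst-case update time $O(\alpha^{-1}\epsilon^{-1}d\log^3n)$ and worst-case query time $O(\alpha^{-1}\log n)$. The bounds do not depend on the number of classes.*

The proof is a reduction to the following static result, which we discuss in Section 4.3.

**Theorem 4.2.** *Let $\rho$ be $\alpha$-admissible. Given an index of $S$, a deterministic algorithm* BUILD *returns $T=\mathrm{GREEDY}_\rho(S)$ together with an index of $S(T,v)$ for every node $v$. It performs at most $B\,(L^*(S)+1)$ operations, where $B=\Theta(\alpha^{-1}d\log n)$.*

BUILD also computes $L^*$ at every node, so the weights are available. Heads can then be recognized while walking down a path. From now on, $\delta=\epsilon/8$.

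### 4.1. An Amortized Algorithm

The algorithm LAZY starts by running BUILD on a given index. Each node stores its weight, its age, and an index of its current data. An update is processed in two steps.

1. Apply the update to the index of every node that it reaches, and increment the ages of those nodes.
2. If some head $v$ on this path has $\mathrm{age}(v)>\delta w(v)$, take the topmost one and replace $T_v$ by the output of BUILD on the index of $v$. The new nodes are born at the current time.

This is partial rebuilding in the sense of Overmars (1983). Rebuilding only at heads adapts an idea of Bressan et al. (2023), who group nodes by size rounded to a power of two. Here we group them by loss.

**Lemma 4.3.** *After the initial construction and after each update, the tree of* LAZY *is dated and all its nodes satisfy $\mathrm{age}(v)\le\delta w(v)$. Started on $S$ and given $t$ updates,* LAZY *performs at most $B(L^*(S)+1)+tA$ operations, where $A=O(B\delta^{-1}\log n)$.*

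*Proof.* Replacing a subtree by a newly built one keeps the tree dated, and it does not change which surviving nodes are heads. Step 2 restores the age bound at all heads. For any other node $v$, let $u$ be the last head above it. Since $b(u)\le b(v)$, we have $\mathrm{age}(v)\le\mathrm{age}(u)\le\delta w(u)\le\delta w(v)$.

By Lemma 3.2, step 1 takes time $O(\alpha^{-1}\log n\cdot d\log n)=O(B\log n)$. By Lemma 2.1(b) and $w(v)<\mathrm{age}(v)/\delta$, a rebuild at $v$ costs at most
$$B\big(2w(v)+2\,\mathrm{age}(v)+1\big)\le5B\,\mathrm{age}(v)/\delta.$$
The rebuild destroys $v$, and each update increments the ages of at most $\Lambda$ heads. So all rebuilds together cost at most $5Bt\Lambda/\delta$. □

### 4.2. From Amortized to Worst-Case Time

Like Bressan and Sozio (2024), we prepare replacement subtrees in the background. Their algorithm runs a background process at every node of the update path. Ours runs one only at the heads. This process, which we call a *job*, is an instance of LAZY executed fast enough to catch up with its input.

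Let $R=\lceil A+6B/\delta\rceil$. The tree $T$ is initially a single leaf born at time $0$.

> **Algorithm 1** CATCHUP, on one update
>
> 1. Apply the update to the index of every node of $T$ that it reaches.
> 2. **For** each head $v$ of $T$ that it reaches, from the root downwards:
>    - If $v$ has no job, create an instance of LAZY on a copy of the index of $v$. Otherwise, append the update to the input queue of the job of $v$.
>    - Run the job of $v$ for up to $R$ operations.
>    - If the job has finished its initial construction and processed its whole queue, replace $T_v$ by the tree of the job, abandon the jobs of the old subtree, and **exit** the loop.

*Proof of Theorem 4.1.* While a node is in $T$, its ancestors do not change. Neither does the region of $\mathbb R^d$ that reaches it, nor whether it is a head. The job of $v$ receives exactly the updates that reach $v$ after the copy was taken. Thus, when the tree of the job enters $T$, its indexes are current, and its nodes were born no earlier than their ancestors in $T$. So $T$ is always dated. By Lemma 4.3, each node $v$ has age at most $\delta w(v)$ when it enters $T$.

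*Ages.* Let $r(v)$ be the number of updates that have reached $v$ since it entered $T$. We claim that, at the end of every update, $r(v)<\delta w(v)$ for all nodes $v$ of $T$.

First let $v$ be a head. Its job is created when $r(v)=1$, at which time $\mathrm{age}(v)\le\delta w(v)+1$. The copied dataset $Z$ therefore satisfies
$$L^*(Z)+1\le2w(v)+2(\delta w(v)+1)+1\le6w(v).$$
When $r(v)=j$, the job has been given $j-1$ updates. By Lemma 4.3 it needs at most $6Bw(v)+(j-1)A$ operations in total. Unless $v$ has been removed, the job has been allowed $jR$ operations, which is enough whenever $j\ge\delta w(v)$. So $v$ does not survive an update with $r(v)\ge\delta w(v)$.

Now let $v$ be any other node, and let $u$ be the last head above it. Then $u$ entered $T$ no later than $v$, so $r(v)\le r(u)<\delta w(u)\le\delta w(v)$. This proves the claim. Hence $\mathrm{age}(v)\le2\delta w(v)$ for all $v$.

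*Approximation.* Let $Z=S(T,v)$ and $\Delta=\triangle(Z,S_v)\le\mathrm{age}(v)$. If $L^*(S_v)=0$, then $\Delta\le2\delta<1$, so $\Delta=0$. Otherwise Lemma 2.1 gives
$$\Delta\le2\delta L^*(S_v)\le4\delta\,\mathrm{err}(S_v)\le4\delta\,(\mathrm{err}(Z)+\Delta).$$
Since $4\delta=\epsilon/2\le1/2$, we get $\Delta\le\epsilon\,\mathrm{err}(Z)$.

*Time.* By Lemma 3.2 the height of $T$, and so the query time, is $O(\alpha^{-1}\log n)$. Step 1 takes time $O(B\log n)$. Step 2 takes time
$$O(\Lambda R)=O(B\delta^{-1}\log^2n)=O(\alpha^{-1}\epsilon^{-1}d\log^3n).\qquad\square$$

### 4.3. Building a Greedy Tree Without Reading the Data

Theorem 4.2 rests on three lemmas, which are proved in Appendix A. The first finds an optimal split by inspecting only the small classes and the extremes of the two largest ones.

**Lemma 4.4.** *Given an index of $S$, one can compute $L^*(S)$ and $\rho(S)$ in time $O(d\,(L^*(S)+1)\log n)$.*

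To pass indexes down the tree, we move only the smaller side of each split. At each internal node, call the child with fewer examples *light* and the other one *heavy*, breaking ties arbitrarily. Following heavy children partitions the tree into *heavy paths* (Sleator & Tarjan, 1983). The second lemma, which depends on the form of the Gini impurity, says that few examples ever need to move.

**Lemma 4.5.** *In $\mathrm{GREEDY}_\rho(S)$, at most $12\,k(S)/\alpha$ examples leave the heavy path of the root.*

Together, these two lemmas give a bound in terms of $k(S)$.

**Lemma 4.6.** *The output of Theorem 4.2 can be computed in time $O(\alpha^{-1}d\,(k(S)+1)\log n)$.*

*Proof of Theorem 4.2.* Compute $\rho(S)$ by Lemma 4.4, and stop if it is a label. Otherwise let $S_0,S_1$ be the sides of the split. By Lemma 2.1(a), $k(S_0)+k(S_1)\le L^*(S)$.

A stump predicts at most two labels, so $S$ has at most $\mathrm{err}(S)+2\le L^*(S)+2$ classes. In the AVL tree of the split feature, the part of a class lying on one side is a contiguous range. So in time $O((L^*(S)+1)\log n)$ we can find most frequent labels $y_0$ of $S_0$ and $y_1$ of $S_1$. Within the same time we can list the set $M$ of examples whose label differs from the label of their side. Note that $|M|\le L^*(S)$.

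If $y_0=y_1$, then $k(S)\le|M|\le L^*(S)$, and we apply Lemma 4.6 to $S$.

If $y_0\ne y_1$, then $S_i$ differs from the class $y_i$ of $S$ only in examples of $M$. We cut that class out of each of the $d$ AVL trees with two splitting operations, and correct it by at most $|M|$ insertions and deletions. This gives indexes of $S_0$ and $S_1$ in time $O(d(L^*(S)+1)\log n)$. We then apply Lemma 4.6 to both. □

## 5. Applications

**Multiplicative approximation of the loss.** Theorems 3.1 and 4.1 together give the following.

**Theorem 5.1.** *A multiplicatively $(\alpha,\beta)$-feasible tree can be maintained deterministically with worst-case update time $O(\alpha^{-1}\beta^{-1}d\log^3n)$ and worst-case query time $O(\alpha^{-1}\log n)$.*

**Multiplicative approximation of the gain.** Bressan et al. (2023) observe that a multiplicative guarantee on the gain is difficult because the best gain may be $O(1/n)$. Such small gains can be handled as long as they are not small compared with the impurity.

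**Corollary 5.2.** *Let $\alpha,\eta\in(0,1)$. In worst-case update time $O(\alpha^{-2}\eta^{-1}d\log^3n)$ one can maintain a tree where every split has at least $1-\eta$ times the optimal gain, and where the optimal gain at every leaf is at most $\alpha$ times its impurity.*

*Proof.* Use the tree of Theorem 5.1 with $\beta=\eta\alpha/8$. At an internal node with data $Z$, inequality (1) gives $\Gamma^*(Z)\ge\alpha V(Z)/8$. Hence $\Gamma^*(Z)-\Gamma(Z,\sigma_v)\le\beta V(Z)\le\eta\,\Gamma^*(Z)$. □

## 6. Lower Bounds

In the Orthogonal Vectors problem we are given two sets of $M$ vectors from $\{0,1\}^D$, and must decide whether some vector of the first set is orthogonal to some vector of the second. We take $D=\lceil\log_2^2M\rceil$. The Orthogonal Vectors Hypothesis (OVH) states that no algorithm solves this problem in time $M^{2-\Omega(1)}$. It follows from the Strong Exponential Time Hypothesis (Williams, 2005).

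We say that a dynamic algorithm has *amortized time* $\tau$ if it serves any $t$ updates and queries, starting from the empty dataset, in time $O(t\tau)$.

**Theorem 6.1.** *Fix $\eta>0$ and $\theta\in(0,1]$. Under OVH, no algorithm maintains a multiplicatively $(\alpha,\beta)$-feasible tree in amortized time $(\alpha\beta)^{-1+\eta}\,\mathrm{poly}(d,\log n)$. This holds even for binary features and labels, and for inputs with $\alpha=\beta^{\theta+o(1)}$.*

Definition 1.1 extends to the variance gain and the information gain by letting $g$ be the variance or the entropy of the labels. For these two gains, the only requirement we place on labels is that a nonempty pure leaf predicts the label of its examples.

**Theorem 6.2.** *Fix $\eta>0$. Under OVH, no algorithm maintains a multiplicatively $(\alpha,\beta)$-feasible tree in amortized time $n^{1-\eta}\,\mathrm{poly}(d,1/\beta)$ for the variance gain, or in amortized time $n^{1/3-\eta}\,\mathrm{poly}(d,1/\beta)$ for the information gain.*

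The proofs are in Appendix B. As in Theorem 6.1 of Bressan and Sozio (2024), we force the tree to test the coordinates in the support of a query vector. Their reduction does so with heavily weighted examples. For Theorem 6.1 we use a cascade instead: a few unweighted updates decide one split, and each split then enables larger ones.

## 7. Extensions

**Unknown $n$.** The value of $n$ is needed only to set $R$. Let $n'$ be the largest dataset size seen so far when the job of a node $v$ is created. The job receives at most $\lceil\delta w(v)\rceil\le n'$ updates, so its datasets have size at most $2n'$. Each job can therefore compute its own $R$ from $2n'$.

**Stopping conditions.** The analysis of Section 4 never requires $\rho$ to split. Admissible rules already allow a minimum node size. A depth limit can be added by passing the current depth to BUILD, since the depth of a node never changes. Theorem 4.1 holds unchanged for such rules.

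## 8. Conclusions and Open Problems

Gini decision trees can be maintained with a multiplicative guarantee at every node, in a worst-case update time below the bound of Bressan and Sozio (2024) for the additive guarantee. Under OVH, the exponents of $\alpha$ and $\beta$ are optimal, and the result does not extend to the information gain or the variance gain. We have not optimized the space usage, and we do not know whether the factor $\log^3n$ can be reduced. It would also be interesting to replace $d$ by the number of nonzero features of an example, as Tatti (2026) does for a single split.

## A. Proofs for Section 4

### A.1. Proof of Lemma 4.4

List the classes and their sizes, spending time $O(\log n)$ on each. There are at most $L^*(S)+2$ of them. If $S$ is pure, we are done. Otherwise let $e$ and $e'$ be the largest and second largest class, and call all other examples *rare*. A stump predicts at most two labels, so the number $r$ of rare examples is at most $\mathrm{err}(S)\le L^*(S)$.

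Let $q\ge\max(1,r)$ be an integer. For each feature $j$, let $E_j$ consist of the rare examples together with the first $2q$ and the last $2q$ examples of each of $e$ and $e'$ in the $j$-th order. A split $\mathbb 1_{x_j<t}$ is a *candidate* if $t$ is the $j$-th feature of an example of $E_j$, or is the next larger value of that feature in $S$.

Each feature has $O(q)$ candidates, and their losses can be computed in total time $O(q\log n)$. To do so, sort $E_j$ by feature $j$ and sweep it. For each side, maintain the counts of the rare classes, their sum, and the sum of their squares. Rank queries give the counts of $e$ and $e'$, and searches give successor values within these two classes.

**Claim.** *If $L^*(S)\le q$ and $L^*(S)<V(S)$, then every optimal split whose threshold is a data value is a candidate.*

*Proof.* Let $\mathbb 1_{x_j<t}$ be such a split. Its left side $\{x_j<t\}$ and its right side are both nonempty.

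*Case $k(S)\le2q$.* This is the boundary-point argument of Fayyad and Irani (1992) and Elomaa and Rousu (2000). Here $E_j$ contains every example whose label is not $e$. Let $t^-$ be the largest value of feature $j$ below $t$. If the split is not a candidate, then all examples with value $t^-$ or $t$ have label $e$.

Moving the threshold across either of these two groups changes only the number $z$ of $e$-examples on the left. One move decreases $z$ and the other increases it. By Lemma 2.1(c), applied to each side, the loss as a function of $z$ is
$$2k(S)-\frac{Q_{\rm left}+\kappa_{\rm left}^2}{\kappa_{\rm left}+z}-\frac{Q_{\rm right}+\kappa_{\rm right}^2}{\kappa_{\rm right}+n_e-z},$$
where a fraction is omitted if its $\kappa$ is zero. As $S$ is not pure, this function is strictly concave. So one of the two moves strictly decreases the loss, which contradicts optimality.

*Case $k(S)>2q$.* Let $y$ and $y'$ be most frequent labels of the left and right side. At most $L^*(S)\le q$ examples differ from the label of their side. Hence $y\ne y'$, and at most $q$ examples have a label outside $\{y,y'\}$.

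More than $2q$ examples have a label other than $y'$, so more than $q$ have label $y$. Symmetrically, more than $q$ have label $y'$. Therefore $\{y,y'\}=\{e,e'\}$.

Now take an example with $x_j=t$. It lies on the right side.

- If it is rare, it belongs to $E_j$.
- If its label is $y$, it is among the last $q$ examples of its class.
- If its label is $y'$, note that at most $q$ examples of that class lie on the left. So the first $y'$-example with value $t$ is among the first $q+1\le2q$ of its class.

In all three cases the split is a candidate. □

Let $\ell_q$ be the minimum of $V(S)$ and the losses of the candidates. Always $\ell_q\ge L^*(S)$, and by the claim equality holds when $q\ge L^*(S)$. Start from $q=\max(1,r)$ and double $q$ until $\ell_q\le q$.

At that point $L^*(S)\le q$. So we know $L^*(S)$ and, if the best gain is positive, all optimal splits. This determines $\rho(S)$. The final $q$ is at most $2\max(1,L^*(S))$, and the costs $O(dq\log n)$ of the rounds form a geometric series. □

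### A.2. Proof of Lemma 4.5

Let $k=k(S)$, and let $e$ be a most frequent label of $S$. Once the heavy path of the root reaches a node with at most $8k/\alpha$ examples, at most that many more examples can leave it.

So consider an internal node of the path whose data $Z$ has $|Z|>8k/\alpha$. Let $\kappa\le k$ be the number of its examples with label other than $e$. Since $|Z|>2\kappa$, we have $\kappa=k(Z)$, which is positive because the node is internal. Let the light and heavy sides have $a$ and $b$ examples, of which $\kappa_a$ and $\kappa_b$ have label other than $e$. By admissibility and Lemma 2.1(a),(c),
$$\alpha\kappa\le\alpha V(Z)\le\Gamma^*(Z)\le\frac{2\kappa_a^2}{a}+\frac{2\kappa_b^2}{b}.$$
Since $b>4k/\alpha$ and $\kappa_b^2\le\kappa k$, the last term is at most $\alpha\kappa/2$. Hence $\alpha\kappa/2\le2\kappa_a\kappa/a$, that is, $a\le4\kappa_a/\alpha$.

The light sides along the path are disjoint, so their values $\kappa_a$ sum to at most $k$. In total, at most $4k/\alpha+8k/\alpha$ examples leave the path. □

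### A.3. Proof of Lemma 4.6

We build the tree top-down. Write $k=k(S)$ and $Z_v=S(T,v)$.

*Finding the splits.* The $V$-values of the children of $v$ sum to at most $(1-\alpha)V(Z_v)$. Summing level by level gives
$$\sum_vV(Z_v)\le V(S)/\alpha\le2k/\alpha.$$
Internal nodes have $V(Z_v)\ge1$, so the tree has $O(k/\alpha+1)$ nodes. As $L^*\le V$, all calls to Lemma 4.4 together take time $O(d(k/\alpha+1)\log n)$.

*Listing the light sides.* Let the light side at $v$ have $a$ examples. It occupies one range per class in the AVL tree of the split feature, and $Z_v$ has at most $V(Z_v)+1$ classes. So it can be listed in time $O((V(Z_v)+1)\log n+a)$. The first term is covered by the bound above, and the second is charged below.

*Building the indexes.* We sort the light side in each of the $d$ orders, and build its index from the sorted lists in time $O(da)$. In this new index, the entries of an example point to a new record, which holds a pointer to the example and its $d$ ranks within the light side. We obtain the index of the heavy side from that of $Z_v$ by $d$ set differences, so its entries keep their records. There are two cases for the cost.

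- *$v$ is on the heavy path of the root.* We use mergesort. Sorting and taking differences cost $O(da\log n)$.
- *$v$ is on another heavy path.* Let the top node of that path have $m\ge2a$ examples. The records give, for each order, $a$ distinct ranks in $\{1,\dots,m\}$. Distribute them into $a$ buckets of width $\lceil m/a\rceil$ and mergesort each bucket. Sorting and taking differences then cost $O(da\log(m/a))$.

Charge these costs evenly to the $a$ examples of the light side. An example is charged $O(d\log n)$ when it leaves the heavy path of the root. Let $a_1>a_2>\cdots$ be the sizes of the successive light sides that contain it. Its later charges are $O(d\log(a_i/a_{i+1}))$ for $i\ge1$, which sum to $O(d\log n)$. By Lemma 4.5, only $O(k/\alpha)$ examples are ever charged. □

## B. Proofs for Section 6

We use only the following consequences of multiplicative feasibility at a node with data $Z$.

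- **(W1)** If $\Gamma^*(Z)>\alpha V(Z)$, then the node is internal.
- **(W2)** The split of an internal node has positive gain, and its gain is at least $\Gamma^*(Z)-\beta V(Z)$.
- **(W3)** If $Z$ is pure and nonempty, then the node is a leaf that predicts the label of $Z$.

All features in this appendix are binary. We identify a nontrivial split with its feature, and we describe an example by the set of its features that equal $1$. Gains are unnormalized.

### B.1. The Cascade

We treat the Gini gain and the variance gain together, using $V(Z)=\sum_{(x,y)\in Z}(y-\bar y)^2$. For labels in $\{0,1\}$ this is half of the quantity defined in Section 1, and (W1)–(W3) are unaffected by scaling. If the two sides of a feature $f$ have sizes $n_0,n_1>0$ and label sums $K_0,K_1$, then
$$\Gamma(Z,f)=\frac{K_1^2}{n_1}+\frac{K_0^2}{n_0}-\frac{(K_0+K_1)^2}{n_0+n_1}.\tag{2}$$

Let $\mathcal A\subseteq\{0,1\}^D$ have at most $N$ vectors, and let $u\in\{0,1\}^D$. Take integers $c\ge36$ and $J\ge1$. Let $b_j=c4^j$ and $m=32c$, and assume $b_J\ge4N$.

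A *$j$-load* is a group of identical examples. For the Gini gain it has $c2^j$ examples of label $1$. For the variance gain it has $b_j$ examples of label $2^{-j}$. In both cases it has at most $b_j$ examples, and the square of its label sum is $cb_j$.

The features are $z,z',z''$, the *selectors* $p_i,\bar p_i$, and the features $f_{i,j,r}$, for $i\in[D]$, $j\in[J]$ and $r\in[32]$. Let $F_{i,j}=\{f_{i,j,r}:r\in[32]\}$ and $F_{i,J+1}=\emptyset$. The dataset $S(\mathcal A,u)$ has four parts.

1. For each $i$:
   - $m$ examples $\{p_i,\bar p_i\}$ of label $1$;
   - $m$ examples $\{p_i\}\cup F_{i,1}$ of label $0$;
   - examples $\{\bar p_i\}$ of label $0$, numbering $m+30$ if $u_i=1$ and $m-30$ if $u_i=0$.
2. For each $(i,j,r)$:
   - a $j$-load with features $\{f_{i,j,r}\}$;
   - $b_j$ examples $\{f_{i,j,r}\}\cup F_{i,j+1}$ of label $0$.
3. The examples with feature $z$:
   - a $J$-load with features $\{z\}$;
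   - $3b_J$ examples $\{z,z'\}$ of label $0$;
   - for each $a\in\mathcal A$, one *vector example* $\{z,z''\}\cup\bigcup_{i:a_i=1}F_{i,J}$ of label $0$.
4. $K^2$ examples $\emptyset$ of label $0$, where $K$ is the sum of all labels in parts 1–3.

Each feature $f_{i,j,r}$ also appears in $32b_{j-1}=8b_j$ examples of label $0$ from the previous stage, or from part 1 if $j=1$. We call these examples its *blockers*.

Let $W$ be the sum of the squares of all labels, and set
$$\beta=1/W,\qquad\alpha=c/(9W).$$
These values depend on neither $\mathcal A$ nor $u$, and $\beta<\alpha<1$. Every node has $V\le W$, and therefore $\beta V\le1$ and $\alpha V\le c/9$.

Call the following features *active*: $p_i$ and all $f_{i,j,r}$ when $u_i=1$, and $\bar p_i$ when $u_i=0$. Let $x_u$ be the point that is $0$ on the active features and on $z'$, and $1$ on all other features.

**Lemma B.1.** *If $T$ satisfies (W1)–(W3) on $S(\mathcal A,u)$, then $T(x_u)=0$ if and only if some $a\in\mathcal A$ is orthogonal to $u$.*

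*Proof.* We follow the path of $x_u$ from the root.

*Step 1: the path tests all active features, and then $z$.* Consider a node reached by taking the value $0$ on a set $X$ of active features, possibly empty. Define the *score* of a feature at this node as $K_1^2/n_1$, or as $0$ if $n_1=0$.

All of part 4 is present at the node, so the last two fractions of (2) lie in $[0,1]$. Each gain is thus within $1$ of the corresponding score. By (W2), the score of the chosen split is within $3$ of the largest score. The scores are as follows.

- The features $z'$ and $z''$, and those in $X$, have score $0$.
- The feature $z$ has $3b_J\le n_1\le4.25\,b_J$, so its score lies in $[2c/9,\,3c/9]$.
- An inactive $f_{i,j,r}$ still has all its blockers. So $n_1\ge9b_j$, and its score is at most $c/9$.
- An inactive selector has score $0$ if its active twin is in $X$. Otherwise the score of its twin exceeds its own by $\frac m2-\frac{m^2}{2m+30}$ or by $\frac{m^2}{2m-30}-\frac m2$. Both differences exceed $7$.

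Thanks to $z$, the best gain is at least $2c/9-1>c/9$. So the node is internal by (W1).

Suppose that $X$ misses some active feature. We show that some score is at least $4c/9$. If $X$ misses an active selector, that selector has score at least $m/2$. Otherwise take an active $f_{i,j,r}\notin X$ with the smallest $j$. All its blockers have been removed and its load is intact. So $n_1\le2.25\,b_j$, counting the vector examples when $j=J$, and its score is at least $4c/9$. Since $c/9>3$, the list above shows that the chosen split is an active feature outside $X$. The point $x_u$ takes the value $0$ on it.

Suppose instead that $X$ contains all active features. Then all scores other than that of $z$ are at most $c/9$. So $z$ is chosen, and $x_u$ takes the value $1$ on it.

*Step 2: the next split is $z'$.* The data $Z$ of the node now reached consists of the $J$-load, the $3b_J$ examples $\{z,z'\}$, and the vector examples of those $a$ that are orthogonal to $u$. Call the latter *survivors*.

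Let $\tau=cb_J/|Z|\le c/3$. By (2), the gain of $z'$ is at least $cb_J/(1.25\,b_J)-\tau=4c/5-\tau$. Any other feature keeps the load together with the examples $\{z,z'\}$, so its gain is at most $c/3-\tau$. As $4c/5-c/3>c/9>1$, conditions (W1) and (W2) force the split $z'$. The point $x_u$ takes the value $0$ on it.

*Step 3: detecting a survivor.* Only the load and the survivors remain. If there are no survivors, the node is pure, and $T(x_u)>0$ by (W3).

Otherwise $z''$ separates the labels perfectly, so the node is internal by (W1). Its split is nontrivial by (W2), so it is $z''$ or an inactive $f_{i,J,r}$. On any such feature the load has value $0$ and $x_u$ has value $1$. Thus $x_u$ reaches a nonempty node that contains only survivors, and $T(x_u)=0$. □

### B.2. Proof of Theorem 6.1

Take an instance of Orthogonal Vectors, and let $N=\lceil\sqrt M\rceil$. Choose
$$J=\Big\lceil\tfrac{\theta}{1+\theta}\log_2N\Big\rceil,\qquad c=\max\big(36,\lceil4N/4^J\rceil\big).$$
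Then $4N\le b_J=O(N)$. For the Gini gain, $W=K=\Theta(Dc2^J)$. Hence
$$\alpha^{-1}=\Theta\big(DN^{\theta/(1+\theta)}\big),\qquad\beta^{-1}=\Theta\big(DN^{1/(1+\theta)}\big),\qquad(\alpha\beta)^{-1}=\Theta(D^2N).$$
In particular, $\alpha=\beta^{\theta+o(1)}$. Moreover, $d=O(D\log N)$ and $n=O(D^2cN)=O(D^2M)$.

Partition the first set of vectors into $\lceil M/N\rceil$ groups of size at most $N$. For each group $\mathcal A$, start a new instance of the dynamic algorithm and insert $S(\mathcal A,\mathbf 0)$. Then, for each $u$ in the second set, turn the dataset into $S(\mathcal A,u)$ with at most $60D$ updates and query $x_u$. By Lemma B.1, this solves the instance.

The total number of updates and queries is $O(D^2M^2/N)$. With the amortized time excluded by the theorem, and taking $\eta<1$ without loss of generality, the total time would be
$$\frac{M^2}{N}\cdot N^{1-\eta}\cdot\mathrm{polylog}\,M=M^{2-\eta/2+o(1)}.$$
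This contradicts OVH. □

**Remark.** The exact Gini tree that splits whenever the best gain is positive satisfies (W1)–(W3). For $\theta=1$ we have $n=O(D^2N)$. So under OVH this tree cannot be maintained in amortized time $n^{1-\eta}\,\mathrm{poly}(d)$, even with unweighted examples, in line with a conjecture of Bressan and Sozio (2024).

### B.3. Proof of Theorem 6.2

**Variance gain.** Use the same reduction with $\theta=1$, so that $c=36$. Each load now contributes $c$ to $W$, so $\beta^{-1}=W=O(D\log N)$. Also $n=O(D^2N)$, and the labels lie in $[0,1]$ and have $O(\log n)$ bits. An amortized time of $n^{1-\eta}\,\mathrm{poly}(d,1/\beta)$ is therefore $N^{1-\eta}\,\mathrm{polylog}\,M$. This contradicts OVH as above.

**Information gain.** Here no cascade is needed. Let $N=\lceil M^{1/3}\rceil$ and $\alpha=\beta=1/(20D)$, and use the features $f_1,\dots,f_D,z,z''$. Call $f_i$ active if $u_i=1$. The dataset consists of:

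- $N^3$ examples $\emptyset$ of label $0$;
- for each $a\in\mathcal A$, one example $\{z,z''\}\cup\{f_i:a_i=1\}$ of label $0$;
- one example $\{z\}$ of label $1$;
- for each active $f_i$, two examples $\{f_i\}$ of label $1$.

Let $x_u$ be $0$ on the active features and $1$ on the others.

With natural logarithms, a set of $s$ examples of which $\kappa$ have label $1$ has
$$V=\kappa\ln\frac s\kappa+(s-\kappa)\ln\frac s{s-\kappa},$$
and the second term lies in $[\kappa-\kappa^2/s,\ \kappa]$.

Consider a node reached by taking the value $0$ on some active features. Its data $Z$ has $s=(1+o(1))N^3$ and $\kappa\le2D+1$. So $\alpha V(Z)=\beta V(Z)\le\frac12\ln N$ for large $N$.

The side $Z_1$ on which any given feature equals $1$ has at most $N+2$ examples, of which $\kappa_1\le2$ have label $1$. The formula for $V$ gives
$$V(Z)-V(Z_0)=\kappa_1\ln s\pm O(\ln D),\qquad0\le V(Z_1)\le\kappa_1\ln(N+2)+\kappa_1.$$
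As $\ln D=o(\ln N)$, the gain of the feature lies between $(2\kappa_1-o(1))\ln N$ and $(3\kappa_1+o(1))\ln N$.

We have $\kappa_1=2$ for unused active features, $\kappa_1=1$ for $z$, and $\kappa_1=0$ for all other features. By (W1) and (W2), for large $N$ the path of $x_u$ tests all active features and then $z$. It arrives at a node that holds one example of label $1$ and the examples of the vectors orthogonal to $u$. Step 3 of Lemma B.1 now shows that $T(x_u)=0$ if and only if there is such a vector.

Changing $u$ takes at most $2D$ updates, and $n=O(M)$. The reduction of Appendix B.2 thus uses $O(DM^2/N)$ updates and queries. An amortized time of $n^{1/3-\eta}\,\mathrm{poly}(d,1/\beta)$, with $\eta<1/3$ without loss of generality, would give total time $M^{2-\eta+o(1)}$. This contradicts OVH. □
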